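\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Additivity of Degrees of Freedom and Inflation in Sparse Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with $m$ responses and a coefficient matrix of rank $r$ supported on $J$ of $p$ rows, the optimal prediction rate is the sum of the degrees of freedom $\DF=(J+m-r)r$ and the inflation $\IF=J\log(ep/J)$. We find the exact constant under Gaussian noise of known variance, when $r=o(J)$ and $rJ=o(\DF+\IF)$. An explicit formula bounds the asymptotic minimax risk for every design, and a matching lower bound holds for nearly orthogonal designs. The formula is not additive: an interaction term appears as soon as $2\,\IF>(e-2)m$. We determine all additive risk bounds that are valid throughout this regime. With coefficient one on $\DF$, the best coefficient of $\IF$ is about $2.51$, and no coefficient of $\DF$ permits the single-response value $2$. For orthogonal designs we also show that every method that selects a support and a rank and then refits by least squares loses a constant factor when $\DF\asymp\IF$.
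\end{abstract}

\section{Background}

A multivariate regression model is often simplified in two ways at once, by discarding predictors and by combining the remaining ones into a few factors. Consider
\[
Y=XB^*+E,
\]
where $Y\in\mathbb R^{n\times m}$, the design $X\in\mathbb R^{n\times p}$ is fixed, and $E$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma$ known. For $1\le r\le J\wedge m$ and $J\le p$, let $S(J,r)$ be the set of $p\times m$ matrices with at most $J$ nonzero rows and rank at most $r$. We study the minimax prediction risk
\[
R(X)=\sigma^{-2}\inf_{\hat B}\sup_{B^*\in S(J,r)}\EE\|X\hat B-XB^*\|_F^2 .
\]

Its order of magnitude is well understood. Oracle inequalities were obtained by \citet{BSW} and \citet{She17}. \citet{ST} showed that their predictive information criterion (PIC) has risk at most a constant multiple of $\sigma^2(\DF+\IF)$ for every design, where
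\[
\DF=(J+m-r)r,\qquad \IF=J\log(ep/J),
\]
and gave a lower bound of the same order for well-conditioned designs. They emphasize that the degrees of freedom and the inflation caused by selection combine additively, and their calibration of structural cross-validation (SCV) is built on this form. They leave the numerical constants to simulation. Rates under two-way sparsity can be found in \citet{YMB} and \citet{MMS}.

Exact constants are known for a single response. If $J/p\to0$, the minimax risk under an orthogonal design is asymptotic to $2\,\IF$ \citep{DJHS}; see \citet{SC} and \citet{GGWM} for Gaussian designs. At the other extreme, regressing $m$ responses on $r$ known factors has minimax risk $rm$. One might therefore expect the joint problem to cost $rm+2\,\IF$ when the rank is small. The bound $d+4\log M$ of \citet{LB} for $M$ linear models of dimension $d$ is additive too. Results that hold up to constants cannot settle this question, since they do not even distinguish a sum from a maximum. We know of no earlier exact constant for the joint problem with $\DF\asymp\IF$.

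This paper makes three contributions, all in the regime \eqref{regime} below. First, we give a formula that bounds $R(X)$ asymptotically for every design and is exact for nearly orthogonal designs. It can exceed $rm+2\,\IF$ by a constant factor. Second, we find all pairs of constants with which the additive risk bound can hold, for any estimator whatsoever. Third, for orthogonal designs we prove a larger lower bound for methods that select a model and refit it. No choice of criterion or calibration avoids that bound.

We use the following notation. $\mathbb O^{d\times k}$ is the set of $d\times k$ matrices with orthonormal columns, $\preceq$ is the positive semidefinite order, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The density of $\mathcal N(0,K)$ is $\varphi_K$. Relative entropy and mutual information are written $\KL$ and $\MI$, and Stein's loss is
\[
L(K,K')=\tr(K'^{-1}K-I)-\log\det(K'^{-1}K)=2\,\KL(\varphi_K\|\varphi_{K'}).
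\]
All projections are orthogonal. Limits are taken along a sequence of problems in which $n,p,m,J,r$ and $X$ may all vary.

\section{Exact Minimax Risk}

We assume throughout that
\begin{equation}\label{regime}
r=o(J),\qquad rJ=o(\DF+\IF).
\end{equation}
This holds for any number of responses if $r=o\{J\wedge\log(ep/J)\}$, and in particular if $r$ is fixed while $J$ and $p/J$ diverge. It also holds for any $p$ if $r=o(J)$ and $J=o(m)$. Under \eqref{regime}, $\DF=rm+o(\DF+\IF)$.

Let $g(x)=x-\log(1+x)$ for $x\ge0$, let $s$ be its inverse function, and put $H=2\,\IF$. Define
\begin{equation}\label{Psi}
\Psi=\max_{0\le k\le r}\Psi_k,\qquad \Psi_0=rm+H,\qquad
\Psi_k=(r-k)m+km\,s\Big(\frac{H}{km}\Big)\quad(k\ge1).
\end{equation}
We call a sequence of designs \emph{nearly orthogonal} if, after rescaling $X$, there is $\delta\to0$ such that
\begin{equation}\label{rip}
(1-\delta)\|b\|_2^2\le\|Xb\|_2^2\le(1+\delta)\|b\|_2^2
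\quad\text{for all $b$ with at most $2J$ nonzero entries.}
\end{equation}
This allows $p\gg n$. For instance, a design with independent standard Gaussian entries satisfies \eqref{rip} with probability tending to one when $\IF=o(n)$.

\begin{theorem}\label{th:main}
Assume \eqref{regime}.
\begin{enumerate}
\item[(i)] For every sequence of designs, $R(X)\le\{1+o(1)\}\Psi$. The bound is achieved by an estimator that uses $X$, $Y$ and $\sigma$, but not $J$ or $r$.
\item[(ii)] For nearly orthogonal designs, $R(X)\ge\{1-o(1)\}\Psi$.
\end{enumerate}
\end{theorem}

Part (i) requires neither incoherence nor any restriction on the signal strength. Together the two parts show that orthogonal designs are asymptotically least favorable.

Since $s(h)=h+\log\{1+s(h)\}$, the formula can be rewritten as
\begin{equation}\label{inter}
\Psi=rm+2\,\IF+\max_{1\le k\le r}km\Big[\log\Big\{1+s\Big(\frac{H}{km}\Big)\Big\}-1\Big]_+ .
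\end{equation}
The last term is an interaction between the two structures. As $g(e-1)=e-2$, it vanishes if and only if
\[
2\,\IF\le(e-2)m,
\]
whatever the rank. The largest possible value of $\Psi/\Psi_0$ is $\max_x x/\{1+g(x)\}\approx1.188$.

The integer $k$ counts the \emph{hidden factors} of a least favorable signal. Suppose that a factor has independent Gaussian loadings on the responses. The columns of $Y$ then have a spiked covariance, and a spike of size $x$ supplies at most $g(x)/2$ nats per column about which predictors form the factor. The support has entropy about $\IF$. Thus $k$ such factors can remain hidden as long as $km\,g(x)<H$, and all of their energy $kmx$ is lost. Each of the other $r-k$ factors is a single known predictor with arbitrary loadings, and costs $m$.

This is an all-or-nothing effect of the kind studied by \citet{RXZ}, \citet{BM} and \citet{NZ}. The threshold of \citet{BM} for the rank-one spiked Wishart model, with $p\asymp m$, agrees with the approximation $s(h)\sim\sqrt{2h}$ for small $h$. Like that literature, we pass from information to squared error by the identity of \citet{GSV}.

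The harder half of Theorem~\ref{th:main} is that no signal and no design does worse. Its proof cross-fits over the \emph{responses}. After a random rotation, most columns of $Y$ are used to estimate the column covariance, with Stein's loss about $H/m$. The held-out columns are then shrunk within the leading eigenspace of this estimate. A deterministic inequality turns the bound on Stein's loss into exactly the maximum in \eqref{Psi}.

\section{Optimal Additive Constants}

An additive bound is simpler to use than \eqref{Psi}, and it is the form in which the risk of PIC is stated. The following result says exactly how far its constants can be lowered.

\begin{corollary}\label{cor}
Let $A_1,A_2\ge0$. The bound
\[
R(X)\le\{1+o(1)\}(A_1\,\DF+A_2\,\IF)
\]
holds for every sequence of problems satisfying \eqref{regime} if and only if
\begin{equation}\label{region}
A_2>2\quad\text{and}\quad A_1\ge\max\Big\{1,\ \frac{A_2}{2}\log\frac{A_2}{A_2-2}-1\Big\}.
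\end{equation}
The condition is necessary even if only orthogonal designs and $r=1$ are considered.
\end{corollary}

With $A_1=1$, the smallest valid $A_2$ is the root $A^*\approx2.51$ of $A\log\{A/(A-2)\}=4$. As $A_2$ decreases to the single-response constant $2$, the coefficient of $\DF$ must diverge like $\log\{1/(A_2-2)\}$. Notice that $A_1$ and $A_2$ are constants in a risk bound. They should not be read as tuning constants for a penalty.

\section{Cost of Selection and Refitting}

Given a set $\cJ$ of predictors and a rank $r'$, the restricted least squares fit solves
\begin{equation}\label{refit}
\min_B\|Y-XB\|_F^2\quad\text{subject to}\quad \operatorname{rank}(B)\le r',\quad \text{the rows of $B$ outside $\cJ$ are zero.}
\end{equation}
This is the bias-corrected estimate in equation (2.1) of \citet{ST}. When the candidates are of this form, PIC, SCV and every other comparison criterion return the solution of \eqref{refit} for some data-dependent $(\cJ,r')$. The next theorem applies to all such rules.

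\begin{theorem}\label{th:sel}
Assume \eqref{regime} and $X^TX=I$. Let $\hat B$ solve \eqref{refit}, where $\cJ$ and $r'$ are arbitrary, possibly randomized, functions of the data. Then
\[
\sup_{B^*\in S(J,r)}\EE\|X\hat B-XB^*\|_F^2\ge\{1-o(1)\}\sigma^2\Psi_{\sel},
\qquad \Psi_{\sel}=rm\,s\Big(\frac{H}{rm}+1-\log2\Big).
\]
If $\DF\asymp\IF$, then $\liminf\Psi_{\sel}/\Psi>1$.
\end{theorem}

The selection rule may know $J$, $r$ and $\sigma$, and may pick models of any size. In the construction, each factor has a visible part exactly as strong as the noise, and a hidden part. The best estimator halves the observations on the visible part. Refitting gains nothing there over the zero estimator.

Since $s(1-\log2)=1$ and $s'(1-\log2)=2$, a method of this type can have risk at most $\{1+o(1)\}\sigma^2(\DF+A_2\,\IF)$ throughout \eqref{regime} only if $A_2\ge4$. This compares with $A^*\approx2.51$ for unrestricted estimators. Table~\ref{tab} evaluates the three formulas at rank one. At the transition point $H/m=e-2$, refitting loses at least $27\%$.

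\begin{table}[h]
\centering
\caption{The additive value, the minimax risk and the lower bound for refitting, computed from their formulas for $r=1$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$H/m$ & $0.25$ & $e-2$ & $3.46$ & $10$\\
\midrule
$\Psi_0/m$ & 1.25 & 1.72 & 4.46 & 11.00\\
$\Psi/m$ & 1.25 & 1.72 & 5.30 & 12.61\\
$\Psi_{\sel}/m$ & 1.45 & 2.18 & 5.66 & 12.94\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The sum of degrees of freedom and inflation is the correct rate for sparse reduced rank regression. At the level of constants, and under \eqref{regime}, the two costs add when the responses are numerous enough, and otherwise interact as in \eqref{inter}. When they are comparable and the design is orthogonal, the optimal constant cannot be reached by choosing among least squares fits.

Our results have several limits. The estimator in Theorem~\ref{th:main} is obtained from the minimax theorem, and we make no claim about computing it efficiently. The upper bound uses the value of $\sigma$, whereas the lower bounds apply a fortiori to scale-free methods. We have not shown that a selection rule attains $\Psi_{\sel}$. Finally, when $rJ$ is comparable to $\DF+\IF$, the cost of estimating the factor weights within the support is no longer negligible, and our argument does not cover that case.

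\appendix

\section{Preliminaries}

Take $\sigma=1$ and write $\Theta=XB^*$. The parameter set is the cone $\cM$ of $n\times m$ matrices of rank at most $r$ whose columns lie in the span of some $J$ predictors. There are $\binom pJ\le e^{H/2}$ choices of predictors. An estimator of $\Theta$ can be projected onto the column space of $X$, and any randomization can be averaged out, without increasing its risk. By passing to subsequences, we assume that $H/(rm)$ has a limit in $[0,\infty]$.

We use the following standard facts about an observation $Y=\Theta+E$.

\begin{enumerate}
\item[(F1)] The minimax risk over any parameter set is the supremum of the Bayes risks of finitely supported priors. For a finite set this is the usual minimax theorem. The general case follows by weak compactness: for a fixed $\Theta_0$, the estimators with risk at most $c$ at both $\Theta_0$ and $\Theta$ form a closed bounded convex subset of $L^2(\mathbb P_{\Theta_0})$.

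\item[(F2)] If $\EE\|\Theta\|_F^2<\infty$, let $\mmse(\gamma)$ be the Bayes risk for $\Theta$ given $\sqrt\gamma\,\Theta+E$. It is nonincreasing, and $2\,\MI(\Theta;Y)=\int_0^1\mmse(\gamma)\,d\gamma$ \citep{GSV}.

\item[(F3)] Given positive weights $w_i$ with sum one, $Y$ can be split by Gaussian randomization into independent observations of $\Theta$ with noise variances $1/w_i$ \citep{Nem}.

\item[(F4)] Given finitely many fixed matrices $\Theta_a$, probabilities $\pi_a$, and an observation with noise variance $v$, exponential weighting has risk at most $\min_a\{\|\Theta_a-\Theta\|_F^2+4v\log(1/\pi_a)\}$ \citep{LB,DT}.

\item[(F5)] Let $Z$ be $D\times b$ with mean $M$ and standard Gaussian noise, where $b\ge D+2$. The estimator $\{I-(b-D-1)(ZZ^T)^{-1}\}Z$ has risk $Db-(b-D-1)^2\,\EE\tr(ZZ^T)^{-1}$ \citep{EM}. By Jensen's inequality this is at most
\[
b\tr\{T(I+T)^{-1}\}+2D(D+1),\qquad T=MM^T/b.
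\]

\item[(F6)] A standard Gaussian $d\times k$ matrix has expected operator norm at most $\sqrt d+\sqrt k$. If $k\le d$, all its singular values lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}.
\end{enumerate}

The function $s$ is increasing and concave, with $s(0)=0$, $s'=1+1/s>1$, and $s(h)/h\to1$ as $h\to\infty$. Put
\[
\psi_r(h)=\max\Big[r+h,\ \max_{1\le k\le r}\{r-k+k\,s(h/k)\}\Big],
\]
so that $\Psi=m\psi_r(H/m)$. Since $s$ is subadditive and $k\,s(h/k)$ increases with $k$,
\begin{equation}\label{cont}
\psi_r(h)\le\psi_r(h+\eta r)\le\psi_r(h)+r\,s(\eta),\qquad h,\eta\ge0.
\end{equation}

\section{Proof of Theorem \ref{th:main}(i)}

\subsection{Rotatable signals}

Call a random matrix \emph{rotatable} if its law is invariant under right multiplication by orthogonal matrices. In this subsection $\Theta$ is bounded and rotatable, with rank at most $r$. Write $\theta_j$ and $y_j$ for the columns of $\Theta$ and $Y$. For $0\le j<m$, define
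\[
\Sigma_j=\frac1{m-j}\sum_{i>j}\theta_i\theta_i^T,\qquad K_j=I+\Sigma_j,\qquad
\hat K_j=\EE[K_j\mid y_1,\dots,y_j].
\]
By exchangeability, $\hat K_j=\EE[y_iy_i^T\mid y_1,\dots,y_j]$ for every $i>j$. Let $f_j$ be the conditional density of $y_{j+1}$ given $y_1,\dots,y_j$.

The first lemma says that $f_j$ can be far from Gaussian only if the next column is informative about the covariance. Bounding relative entropy through a Stein kernel is an idea of \citet{NPS} and \citet{LNP}. The transport argument follows \citet{CE}, and a related determinant inequality is due to \citet{Serre}.

\begin{lemma}\label{lem:ent}
For $j\le m-2$,
$\ \EE\,\KL(f_j\|\varphi_{\hat K_j})\le\EE\log\det\hat K_j-\EE\log\det\hat K_{j+1}$.
\end{lemma}

\begin{proof}
Condition on $y_1,\dots,y_j$. Set $y=\hat K_j^{-1/2}y_{j+1}$ and $y'=\hat K_j^{-1/2}y_m$, and let $f$ be the density of $y$, which is positive everywhere. Then $\EE yy^T=I$, and
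\[
\tau(y):=\EE[y'y'^T\mid y]=\hat K_j^{-1/2}\hat K_{j+1}\hat K_j^{-1/2}
\]
is bounded above and below by positive multiples of $I$. We must show $\KL(f\|\varphi_I)\le-\EE\log\det\tau$.

The law of $(y,y')$ is invariant under planar rotations. Hence, for a smooth compactly supported vector field $\phi$, the quantity $\EE\langle y'\cos t-y\sin t,\ \phi(y\cos t+y'\sin t)\rangle$ does not depend on $t$. Differentiating at $t=0$ gives
\begin{equation}\label{stein}
\EE\tr\{\tau(y)\nabla\phi(y)\}=\EE\langle y,\phi(y)\rangle .
\end{equation}
By \citet{Brenier} and \citet{McCann}, there is a convex function $w$ on $\mathbb R^n$ such that $\nabla w(y)\sim\mathcal N(0,I)$ and $f=\varphi_I(\nabla w)\det\nabla^2w$ almost everywhere. Here $\nabla^2w$ is the Alexandrov Hessian. Since $y$ and $\nabla w(y)$ have the same second moments,
\[
\KL(f\|\varphi_I)=\EE\log\det\nabla^2w(y).
\]
Apply \eqref{stein} to $\phi(x)=\chi(x/a)\nabla w_\epsilon(x)$, where $w_\epsilon$ is a mollification of $w$ and $0\le\chi\le1$ is a smooth cutoff equal to one near the origin. Let $\epsilon\to0$ and then $a\to\infty$. The term involving $\nabla\chi$ vanishes in the limit, because $\tau$ is bounded and $\nabla w(y)$ is integrable. Also, $\nabla^2w_\epsilon\succeq0$ converges to $\nabla^2w$ almost everywhere. Fatou's lemma and the Cauchy--Schwarz inequality give
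\[
\EE\tr(\tau\nabla^2w)\le\EE\langle y,\nabla w(y)\rangle\le n .
\]
The eigenvalues of $\tau\nabla^2w$ are positive, so $\log\det(\tau\nabla^2w)\le\tr(\tau\nabla^2w)-n$. Taking expectations completes the proof.
\end{proof}

Let $\cG_j$ be the $\sigma$-field generated by $\Sigma_0$ and the first $j$ columns of $\Theta$ and $Y$. Both $K_j$ and $\hat K_j$ are $\cG_j$-measurable.

\begin{lemma}\label{lem:haar}
Let $m=N+b$ with $b\ge r+3$, let $c=b/(b-r-2)$, and let $0\le j\le N$.
\begin{enumerate}
\item[(a)] Given $\cG_j$, the vector $y_{j+1}$ has second moment $K_j$ and density at most $c\,\varphi_{K_j}$.
\item[(b)] $\EE[K_j\mid\Sigma_0]=K_0$ and $\EE\log\det K_j\ge\EE\log\det K_0-r\log c$.
\item[(c)] If $r+\log m=o(b)$ and $\eta>0$ is fixed, then with probability tending to one, $\Sigma_N\preceq(1+\eta)\Sigma_j$ for all $j\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d=m-j$. Given $\cG_j$, the last $d$ columns of $\Theta$ are distributed as $\sqrt d\,FV^T$, where $F\in\mathbb R^{n\times r}$ satisfies $FF^T=\Sigma_j$ and $V$ is uniform on $\mathbb O^{d\times r}$. So $\theta_{j+1}$ is distributed as $Fv$, where $v$ consists of $r$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. We have $\EE vv^T=I$, and the density of $v$ relative to $\mathcal N(0,I_r)$ is
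\[
\frac{\Gamma(d/2)}{(d/2)^{r/2}\,\Gamma\{(d-r)/2\}}\cdot(1-\|v\|_2^2/d)_+^{(d-r-2)/2}e^{\|v\|_2^2/2};
\]
cf.\ \citet{DFr}. Since $(\log\Gamma)'\le\log$, the logarithm of the constant in front is at most $\frac12\int_0^r\log(1-x/d)\,dx$. The remaining factor is largest at $\|v\|_2^2=r+2$, where its logarithm is $-\frac12\int_0^{r+2}\log(1-x/d)\,dx$. The ratio is therefore at most $d/(d-r-2)\le c$. Multiplying by $F$ and adding the noise preserves this domination.

(b) Use the same representation for all $m$ columns, choosing $F$ with $F^TF=\operatorname{diag}(\lambda_i)$. Then $\Sigma_j=FWF^T$, where $W=(m/d)V_{>j}^TV_{>j}$ and $V_{>j}$ consists of the last $d$ rows of $V$. The first claim follows from $\EE W=I$. With $\lambda_T=\prod_{i\in T}\lambda_i$, expansion in principal minors gives
\[
\det K_j=\sum_{T\subset\{1,\dots,r\}}\lambda_T\det W[T,T],\qquad \det K_0=\sum_T\lambda_T .
\]
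By concavity of the logarithm, it suffices to show that $\EE\log\det W[T,T]\ge-r\log c$ for each $T$. The case $j=0$ is trivial. For $j\ge1$, the factorization of Wilks' statistic shows that this minor is distributed as $\prod_{i\le|T|}(m/d)\beta_i$, where $\beta_i\sim\mathrm{Beta}\{(d-i+1)/2,\,j/2\}$. Now $\EE\beta_i^{-1}=(m-i-1)/(d-i-1)\le cm/d$, so Jensen's inequality gives $\EE\log(m\beta_i/d)\ge-\log c$.

(c) Write $V=G(G^TG)^{-1/2}$ with $G$ a standard Gaussian $m\times r$ matrix. Then $\Sigma_j=F'\{G_{>j}^TG_{>j}/(m-j)\}F'^T$ for a matrix $F'$ that does not depend on $j$. Apply (F6) and a union bound over $j$.
\end{proof}

\subsection{Estimation of the column covariance}

Fix $A>0$. For $\Theta^\circ\in\cM$, consider the local parameter set
\[
\cB=\{\Theta'\in\cM:\|\Theta'-\Theta^\circ\|_F^2\le A\Psi_0\}.
\]
The next lemma uses the covering bound on cumulative predictive loss of \citet{YB}. Lemma~\ref{lem:ent} transfers that bound to Gaussian predictions with no loss in the leading constant.

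\begin{lemma}\label{lem:cov}
Suppose $H=O(rm)$, $J=o(m)$, and $m=N+b$ with $N\asymp b\asymp m$. Let $\Theta=\Theta'O$, where $\Theta'$ has any prior on $\cB$ and $O$ is an independent uniform orthogonal matrix. For each fixed $\eta>0$, with probability tending to one,
\[
\min_{0\le j<N}L(K_j,\hat K_j)\le H/N+\eta r .
\]
\end{lemma}

\begin{proof}
Here $r=o(m)$, so $r\log c=o(r)$ and $c^N=e^{O(r)}$.

\emph{Step 1: a covering.} Choose $Q\in\mathbb O^{m\times2r}$ whose range contains the row space of $\Theta'$, and whose first $r$ columns are fixed and have a span containing the row space of $\Theta^\circ$. Set $F=\Theta'Q/\sqrt m$ and $F^\circ=\Theta^\circ Q/\sqrt m$. Then $F^\circ$ is nonrandom, $\Sigma_0=FF^T$, and $\|F-F^\circ\|_F^2=O(r)$.

For each choice of $J$ predictors, $F$ thus lies in a ball of radius $O(\sqrt r)$ in a space of dimension at most $2rJ$. This ball has a net of radius $\sqrt r\,J/m$ and log-cardinality at most $2rJ\log(Cm/J)=o(rm)$. The data processing inequality, applied to $Fv+z$ and $F'v+z$ with $v,z$ standard Gaussian, gives
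\begin{equation}\label{dp}
L(I+FF^T,I+F'F'^T)\le\|F-F'\|_F^2 .
\end{equation}
Hence there are covariances $K^a$, $a\in\mathcal A$, and an index $a=a(\Sigma_0)$ such that
\[
\log|\mathcal A|\le H/2+o(rm),\qquad L(K_0,K^a)\le r(J/m)^2=o(r).
\]

\emph{Step 2: the cumulative loss.} With all products over $0\le j<N$, put
\[
\Phi=\prod\varphi_{K_j}(y_{j+1}),\quad
\hat\Phi=\prod\varphi_{\hat K_j}(y_{j+1}),\quad
\Phi_a=\prod\varphi_{K^a}(y_{j+1}),\quad
f=\prod f_j(y_{j+1}).
\]
Let $\bar\Phi$ be the average of $\Phi_a$ over $\mathcal A$. For $a=a(\Sigma_0)$, write
\[
\log\frac{\Phi}{\hat\Phi}
=\log\frac{\Phi}{\Phi_a}+\log\frac{\Phi_a}{\bar\Phi}+\log\frac{\bar\Phi}{f}+\log\frac{f}{\hat\Phi}
=:Z_1+Z_2+Z_3+Z_4 .
\]
Clearly $Z_2\le\log|\mathcal A|$. Since $f$ is the joint density of $y_1,\dots,y_N$, we have $\EE e^{Z_3}=1$.

For the other two terms we use $\EE Z_+\le\EE Z+\log(1+\EE e^{-Z})$, which follows from $(-Z)_+\le\log(1+e^{-Z})$ and Jensen's inequality. Lemma~\ref{lem:haar}(a),(b) give $\EE e^{-Z_1}\le c^N$ and
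\[
2\,\EE Z_1=\sum_{j<N}\EE\{L(K_0,K^a)+\log\det K_0-\log\det K_j\}=o(rm).
\]
Next, $\EE e^{-Z_4}=1$. Sum the inequalities in Lemma~\ref{lem:ent}, and use $\EE\log\det\hat K_N\ge\EE\log\det K_N$ together with Lemma~\ref{lem:haar}(b). This yields
\begin{align*}
\EE Z_4&\le\log\det\EE K_0-\EE\log\det K_0+r\log c\\
&\le\EE L(K_0,I+F^\circ F^{\circ T})+r\log c=O(r).
\end{align*}
The second line holds because $\EE K_0$ minimizes $\EE L(K_0,\cdot)$, and by \eqref{dp}. Markov's inequality now gives
\begin{equation}\label{cum}
2\log(\Phi/\hat\Phi)\le H+o_P(rm).
\end{equation}

\emph{Step 3: passage to Stein's loss.} Let $\alpha=(rm)^{-1/2}$, so that $\alpha r\to0$ and $\alpha m\to\infty$. Write $x_i$ for the eigenvalues of $\hat K_j^{-1}K_j$, and put
\[
L_j=L(K_j,\hat K_j)=\sum_i(x_i-1-\log x_i),\qquad
\tilde L_j=\sum_i\big[\alpha^{-1}\log\{1+\alpha(x_i-1)\}-\log x_i\big].
\]
A Gaussian integral and Lemma~\ref{lem:haar}(a) show that
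\[
\EE\big[\{\varphi_{\hat K_j}(y_{j+1})/\varphi_{K_j}(y_{j+1})\}^\alpha\mid\cG_j\big]\le c\,e^{-\alpha\tilde L_j/2}.
\]
Iterating, we get $\EE\exp\{\frac\alpha2\sum_j\tilde L_j-\alpha\log(\Phi/\hat\Phi)\}\le c^N$. Since $r/\alpha=o(rm)$, \eqref{cum} implies
\begin{equation}\label{renyi}
\sum_{j<N}\tilde L_j\le H+o_P(rm).
\end{equation}
The summands of $\tilde L_j$ and $L_j$ vanish at $x=1$, and the ratio of their derivatives is $(1-\alpha)/\{1+\alpha(x-1)\}$. Moreover $x_i-1\le1+2L_j$, because $\log x\le x/2$. Therefore
\[
\tilde L_j\ge\frac{(1-\alpha)L_j}{1+\alpha+2\alpha L_j},
\]
and the right-hand side increases with $L_j$. If every $L_j$ exceeds $H/N+\eta r$, a quantity of order $r$, then $\sum_j\tilde L_j\ge H+\eta rN-o(rm)$. By \eqref{renyi}, the probability of this event tends to zero.
\end{proof}

\subsection{From Stein's loss to prediction error}

For $\Sigma\succeq0$ and a projection $\Pi$, define
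\[
\rho(\Sigma,\Pi)=\tr\{(I-\Pi)\Sigma\}+\tr\{T(I+T)^{-1}\},\qquad T=\Pi\Sigma\Pi .
\]
By (F5), this bounds the risk per column of shrinkage within the range of $\Pi$, up to a remainder. Note that $\Sigma'\preceq(1+\eta)\Sigma$ implies $\rho(\Sigma',\Pi)\le(1+\eta)\rho(\Sigma,\Pi)$.

\begin{lemma}\label{lem:det}
Let $\Sigma\succeq0$ have rank at most $r$, and let $\hat K\succeq I$ satisfy $L(I+\Sigma,\hat K)\le\ell$. For $0<\eta\le1$, let $\Pi$ project onto the eigenvectors of $\hat K$ with eigenvalues greater than $1+\eta$. Then
\[
\operatorname{rank}(\Pi)\le r+8\ell/\eta^2,\qquad
\rho(\Sigma,\Pi)\le\psi_r\{\ell+4\eta(\ell+r)\}.
\]
\end{lemma}

\begin{proof}
On the intersection of the range of $\Pi$ with the kernel of $\Sigma$, we have $x^T(I+\Sigma)x\le x^T\hat Kx/(1+\eta)$. So at least $\operatorname{rank}(\Pi)-r$ eigenvalues of $\hat K^{-1}(I+\Sigma)$ are at most $1/(1+\eta)$. Each contributes at least $\log(1+\eta)-\eta/(1+\eta)\ge\eta^2/8$ to Stein's loss, which proves the first claim.

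Let $\lambda_i\ge t_i$, $1\le i\le r$, be the leading eigenvalues of $\Sigma$ and $\Pi\Sigma\Pi$, padded with zeros if necessary. Put
\[
u_i=\lambda_i-t_i,\quad w_i=\frac1{1+t_i},\quad h_i=u_i-\log(1+u_iw_i),\quad \rho_i=u_i+1-w_i .
\]
Then $\rho(\Sigma,\Pi)=\sum\rho_i$. Split $\tr\{\hat K^{-1}(I+\Sigma)-I\}+\log\det\hat K$ according to the range and the kernel of $\Pi$. The first part is at least $\sum\log(1+t_i)$, because Stein's loss on the range is nonnegative. The second is at least $\tr\{(I-\Pi)\Sigma\}/(1+\eta)$. Subtracting $\log\det(I+\Sigma)$ gives
\[
\ell\ge\frac1{1+\eta}\sum u_i-\sum\log(1+u_iw_i).
\]
As $\log(1+u)\le1+u/4$, it follows first that $\sum u_i\le4(\ell+r)$, and then that
\[
h:=\sum h_i\le\ell+4\eta(\ell+r).
\]

We claim that $\rho_i\le\max\{1+h_i,\,s(h_i)\}$. If $\log(1+u_iw_i)\le w_i$, then $\rho_i\le1+h_i$. Otherwise $u_i>1$, and
\[
\frac{1+\rho_i}{1+u_iw_i}=1+\frac{(1-w_i)(1+u_i)}{1+u_iw_i}\ge1+\frac{2(1-w_i)}{1+w_i}\ge e^{1-w_i},
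\]
where the last step is $(2+v)/(2-v)\ge e^v$ for $0\le v\le1$. Taking logarithms gives $g(\rho_i)\le h_i$, so $\rho_i\le s(h_i)$.

Suppose the second case occurs for $k$ indices. If $k=0$, then $\sum\rho_i\le r+h$. If $k\ge1$, let $h'$ be the sum of $h_i$ over those indices. Concavity and $s'>1$ give
\[
\sum\rho_i\le r-k+(h-h')+k\,s(h'/k)\le r-k+k\,s(h/k).
\]
In both cases $\sum\rho_i\le\psi_r(h)$.
\end{proof}

\begin{lemma}\label{lem:list}
Assume \eqref{regime} and fix $A,\epsilon>0$. For every prior on $\cB$ there is a list of $e^{o(\Psi_0)}$ randomized estimators $\hat\Theta_l$ such that
\[
\EE\min_l\|\hat\Theta_l-\Theta\|_F^2\le\Psi+\{\epsilon+o(1)\}\Psi_0 .
\]
The remainders are uniform in the prior and in $\Theta^\circ$.
\end{lemma}

\begin{proof}
We treat an arbitrary sequence of priors and centers, which gives the uniformity.

\emph{Case (i): $H/(rm)\to\infty$.} Here $\eta:=r(J+m)/H\to0$. Given the support of $\Theta$, the difference $\Theta-\Theta^\circ$ has rank at most $2r$, and its columns lie in a fixed space of dimension at most $2J$. Such matrices of norm at most one have an $\eta$-net of size $(C/\eta)^{Cr(J+m)}$ \citep[Lemma 3.1]{CP}. So $\cB$ has a net of squared radius $o(H)$ and log-cardinality at most $H/2+o(H)$. The mutual information is at most the average divergence of the law of $Y$ given $\Theta$ from the uniform Gaussian mixture on this net. Thus $2\,\MI(\Theta;Y)\le H+o(H)$. By (F2), the posterior mean alone has risk at most $H+o(H)$.

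\emph{Case (ii): $H=O(rm)$.} Now $J=o(m)$ and $\Psi_0\asymp rm$. Multiply $Y$ on the right by a uniform orthogonal matrix $O$, estimate the rotated signal, and rotate back at the end. Divide the columns into $\kappa\ge2$ nearly equal folds, with $\kappa$ fixed, and fix $0<\eta\le1$.

Consider one fold. By symmetry we may take it to be the last $b=m-N$ columns. For each $j<N$, form the projection $\Pi_j$ from $\hat K_j$ as in Lemma~\ref{lem:det}. Recall that $\hat K_j$ conditions on the first $j$ rotated columns only, and not on $O$. Let the $j$th candidate apply (F5) to the fold within the range of $\Pi_j$, and estimate the orthogonal part by zero. If $\operatorname{rank}(\Pi_j)>b-2$, let this candidate be zero. Add the corresponding columns of $\Theta^\circ O$ as one more candidate, whose loss never exceeds $A\Psi_0$.

Set $\ell=H/N+\eta r$. By Lemma~\ref{lem:cov} and Lemma~\ref{lem:haar}(c), with probability tending to one some $j<N$ satisfies both $L(K_j,\hat K_j)\le\ell$ and $\Sigma_N\preceq(1+\eta)\Sigma_j$. This event and the first such $j$ are determined by the signal and $y_1,\dots,y_N$, which are independent of the noise in the fold. Conditionally on them, (F5) and Lemma~\ref{lem:det} bound the risk of the $j$th candidate by
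\[
b\,\rho(\Sigma_N,\Pi_j)+O(r^2)\le(1+\eta)\,b\,\psi_r\{\ell+4\eta(\ell+r)\}+o(rm).
\]
Off the event we use the extra candidate, which contributes $o(\Psi_0)$ in expectation.

Let the list consist of all combinations of one candidate from each fold. It has at most $m^\kappa=e^{o(\Psi_0)}$ members. Summing over the folds and using \eqref{cont}, its expected minimal loss is at most
\[
(1+\eta)\{\Psi+rm\,s(C/\kappa+C\eta)\}+o(\Psi_0),
\]
where $C$ depends only on the bound for $H/(rm)$. Take $\kappa$ large and $\eta$ small.
\end{proof}

\subsection{Localization and adaptation}

By (F1), it suffices to bound the Bayes risk of a finitely supported prior on $\cM$. Use (F3) to form $Y_1,Y_2,Y_3$ with weights $\epsilon,1-2\epsilon,\epsilon$. Let $\Theta^\circ$ be a support point of the prior nearest to $Y_1$. Then
\[
\|\Theta^\circ-\Theta\|_F\le2\sup_\Delta\langle Y_1-\Theta,\Delta\rangle,
\]
where $\Delta$ ranges over matrices of unit norm and rank at most $2r$ whose columns lie in the span of two sets of $J$ predictors. For standardized noise and a fixed pair of sets, the supremum is $1$-Lipschitz, and by (F6) its mean is at most $\sqrt{2r}(\sqrt{2J}+\sqrt m)$. Gaussian concentration and a union bound over at most $e^H$ pairs give
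\[
\EE\|\Theta^\circ-\Theta\|_F^4\le C\Psi_0^2/\epsilon^2 .
\]
The loss of $\Theta^\circ$ on the event $\Theta\notin\cB$ therefore has expectation at most $C\Psi_0/(A\epsilon^2)$.

For each value of $\Theta^\circ$, the conditional law of $\Theta$ given that value and given $\Theta\in\cB$ is a prior on $\cB$. The noise in $Y_2$ is independent of this conditioning. Since $\cM$ is a cone, we may apply Lemma~\ref{lem:list} to $\sqrt{1-2\epsilon}\,Y_2$ and rescale the resulting list. Add $\Theta^\circ$ to the list, and combine its members by (F4), using $Y_3$ and uniform weights. The Bayes risk is at most
\[
\frac{\Psi+\epsilon\Psi_0}{1-2\epsilon}+\frac{C\Psi_0}{A\epsilon^2}+o(\Psi_0).
\]
Since $\Psi_0\le\Psi$, letting $A\to\infty$ and then $\epsilon\to0$ proves $R(X)\le\{1+o(1)\}\Psi$.

To remove the dependence on $(J,r)$, split $Y$ with weights $1-\epsilon$ and $\epsilon$, where now $\epsilon=\{4\log(ep)\}^{-1/2}$. From the first part compute, for each pair $(J',r')$, an estimator whose maximal risk over $S(J',r')$ is within one of the minimax risk. Combine these by (F4), using the second part and probabilities $\pi_{J',r'}\ge(2J'r')^{-2}$. The maximal risk over $S(J,r)$ is at most
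\[
R(X)/(1-\epsilon)+1+8\epsilon^{-1}\log(2J^2).
\]
The last term is $o(\IF)$, since $p\to\infty$, $\IF\ge\frac12J\log p$ if $J\le\sqrt p$, and $\IF\ge\sqrt p$ otherwise. \qed

\section{Proof of Theorem \ref{th:main}(ii)}

\subsection{Hidden factors}

Assume $r=o(J)$ and $p/J\to\infty$. Let $\tilde X$ be an $n\times(p-r)$ matrix that satisfies the inequalities in \eqref{rip} for vectors with at most $2(J-r)$ nonzero entries. For $1\le k\le r$, put
\[
J_1=\lfloor(J-r)/k\rfloor,\qquad q=\lfloor(p-r)/(kJ_1)\rfloor,\qquad\text{so that}\quad 2kJ_1\log q\sim H .
\]
Form $kJ_1$ disjoint groups of $q$ predictors, and assign $J_1$ groups to each of $k$ factors. Draw one predictor uniformly from each group, independently, and call the resulting set $\cI$. Let the $i$th column of $U_{\cI}\in\mathbb O^{(p-r)\times k}$ equal $J_1^{-1/2}$ at the predictors drawn for factor $i$, and zero elsewhere. For two such sets,
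\begin{equation}\label{overlap}
U_{\cI'}^TU_{\cI}=\operatorname{diag}(\omega_1,\dots,\omega_k),\qquad 0\le\omega_i\le1,\qquad \sum\omega_i=|\cI\cap\cI'|/J_1 .
\end{equation}
Averaging over an independent draw $\cI'$ gives
\begin{equation}\label{mgf}
\EE_{\cI'}\,q^{|\cI\cap\cI'|}=(2-1/q)^{kJ_1}\le2^J=e^{o(H)} .
\end{equation}

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(a)] Suppose $H/(km)\to h\in(0,\infty)$ and $J=o(m)$. Fix $t\ge0$ and $u>0$ with $g(t+u)-g(t)<h$. Let $Z\in\mathbb O^{n\times k}$ satisfy $Z^T\tilde X=0$; if $t=0$, take $Z=0$ instead. Let
\[
\Theta=F_{\cI}G,\qquad F_{\cI}=\sqrt t\,Z+\sqrt u\,\tilde XU_{\cI},
\]
where $G$ is an independent standard Gaussian $k\times m$ matrix. Then
\[
2\,\MI(\Theta;Y)\ge km\{u+\log(1+t)\}-o(H).
\]
\item[(b)] Let $k=1$, fix $0<u<1$, and let $\Theta=\sqrt{uH}\,\tilde XU_{\cI}e_1^T$, where $e_1$ is the first coordinate vector of $\mathbb R^m$. Then $2\,\MI(\Theta;Y)\ge uH-o(H)$.
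\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_{\cI'}$ be the likelihood ratio of the law of $Y$ given support $\cI'$ against pure noise. Then
\[
2\,\MI(\Theta;Y)=\EE\|\Theta\|_F^2-2\,\EE\log\EE_{\cI'}\Lambda_{\cI'}(Y).
\]
Condition on the true support $\cI$. Let $\Pi$ project onto the span of the columns of $\tilde X$ indexed by $\cI$, together with those of $Z$ in part (a). Its rank is at most $J$, and $(I-\Pi)Y$ is pure noise independent of $\Pi Y$. Apply Jensen's inequality to this noise. The effect is to replace $\Lambda_{\cI'}$ by the likelihood ratio $\tilde\Lambda_{\cI'}$ based on $\Pi Y$ alone:
\begin{equation}\label{jensen}
2\,\MI(\Theta;Y)\ge\EE\|\Theta\|_F^2-2\,\EE\log\EE_{\cI'}\tilde\Lambda_{\cI'} .
\end{equation}

(a) With $\tilde F=\Pi F_{\cI'}$,
\[
2\log\tilde\Lambda_{\cI'}=\tr\{(I+\tilde F^T\tilde F)^{-1}\tilde F^TYY^T\tilde F\}-m\log\det(I+\tilde F^T\tilde F).
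\]
The Gram matrix of the columns indexed by $\cI\cup\cI'$ is within $\delta$ of the identity in operator norm. Hence both $\tilde F^T\tilde F$ and $\tilde F^TF_{\cI}$ are within $O(\delta)$ of $\operatorname{diag}(t+u\omega_i)$ in that norm. By (F6) and $J=o(m)$,
\[
\Pi YY^T\Pi\preceq m(1+\xi)(I+F_{\cI}F_{\cI}^T)
\]
for a random variable $\xi\ge0$ with $\EE\xi\to0$. Consequently, for all $\cI'$ simultaneously,
\[
2\log\tilde\Lambda_{\cI'}\le m\sum_ig(t+u\omega_i)+Ckm(\delta+\xi).
\]
By convexity of $g$ and \eqref{overlap}, the first term on the right is at most
\[
km\,g(t)+\frac{m\{g(t+u)-g(t)\}}{J_1}\,|\cI\cap\cI'| .
\]
The coefficient of $|\cI\cap\cI'|$ is eventually at most $2\log q$. So \eqref{mgf} gives $2\,\EE\log\EE_{\cI'}\tilde\Lambda_{\cI'}\le km\,g(t)+o(H)$. Substitute this and $\EE\|\Theta\|_F^2=km(t+u)+o(H)$ into \eqref{jensen}.

(b) Let $z$ be the noise in the first column, and put $\tilde F=\sqrt{uH}\,\Pi\tilde XU_{\cI'}$. The same estimates of inner products give
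\[
2\log\tilde\Lambda_{\cI'}=2\tilde F^Ty_1-\|\tilde F\|_2^2\le uH\omega_1+C\delta H+C\sqrt H\,\|\Pi z\|_2 .
\]
Eventually $uH\omega_1\le2|\cI\cap\cI'|\log q$, and $\EE\|\Pi z\|_2\le\sqrt J=o(\sqrt H)$. Apply \eqref{mgf} and \eqref{jensen} again.
\end{proof}

\subsection{Completion of the lower bound}

The set $\cM$ contains all matrices whose columns lie in the span of the first $r$ predictors, so $R(X)\ge rm$. If $H/(rm)\to0$, this suffices by \eqref{cont}. Otherwise \eqref{regime} gives $rJ=o(H)$, and hence $p/J\to\infty$.

The difference $\Psi_k-\Psi_0=km(\log[1+s\{H/(km)\}]-1)$ is nonpositive if $H/(km)\le e-2$, and is $o(H)$ if $H/(km)\to\infty$. Passing to a further subsequence, it is enough to prove $R(X)\ge\{1-o(1)\}\Psi_k$ in the two cases below.

In each case, let $\mathcal V$ be the span of the first $r-k$ predictors. Let $\tilde X$ consist of the last $p-r$ predictors projected onto $\mathcal V^\perp$. Then $\|\tilde Xb\|_2^2$ is the minimum of $\|Xb'\|_2^2$ over the vectors $b'$ obtained from $b$ by adding coefficients on the first $r-k$ predictors. So $\tilde X$ inherits from \eqref{rip} the inequalities needed in Lemma~\ref{lem:hide}.

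\emph{Case (i): $k\ge1$ and $H/(km)\to h\in(0,\infty)$.} Here $H=O(rm)$, so $J=o(m)$. Take $t=0$ and $u<s(h)$ in Lemma~\ref{lem:hide}(a). Then $\int_0^1\mmse(\gamma)\,d\gamma\ge\EE\|\Theta\|_F^2-o(H)$. The integrand is nonincreasing and at most $\EE\|\Theta\|_F^2$. Thus $\mmse(\gamma)\ge kmu-o(H)$ for each fixed $\gamma<1$, and the signal $\sqrt\gamma\,\Theta$ has Bayes risk at least $\gamma kmu-o(H)$.

For any $\Theta_1$ with columns in $\mathcal V$, the matrix $\Theta_1+\sqrt\gamma\,\Theta$ belongs to $\cM$. Give $\Theta_1$ an independent isotropic Gaussian prior. The two summands lie in orthogonal subspaces, so their Bayes risks add. Letting the prior variance of $\Theta_1$ diverge, we obtain
\[
R(X)\ge(r-k)m+\gamma kmu-o(H).
\]
Finally let $\gamma\uparrow1$ and $u\uparrow s(h)$.

\emph{Case (ii): $k=0$.} Let $U_{\cI}$ be as in Lemma~\ref{lem:hide}(b), and put $x_{\cI}=\sqrt{\gamma uH}\,\tilde XU_{\cI}$. The same argument shows that the minimax risk over the matrices $\Theta_1+x_{\cI}e_1^T$ is at least $rm+\gamma uH-o(H)$.

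These matrices may have rank $r+1$, but they are limits of translates of members of $\cM$. Indeed, fix a unit vector $v\in\mathcal V$. For $a>0$, the matrix
\[
\Theta^{(a)}=(I+x_{\cI}v^T/a)(\Theta_1+a\,ve_1^T)
\]
belongs to $\cM$, and $\Theta^{(a)}-a\,ve_1^T\to\Theta_1+x_{\cI}e_1^T$ as $a\to\infty$. The Bayes risk of a finitely supported prior is translation invariant and continuous in the atoms. By (F1), the same lower bound therefore holds for $R(X)$. Let $\gamma\uparrow1$ and $u\uparrow1$. \qed

\section{Proof of Corollary \ref{cor}}

Put $\beta=A_2/2$. The supremum of $s(h)-\beta h$ over $h\ge0$ equals the supremum of $x-\beta g(x)$ over $x\ge0$. It is infinite for $\beta\le1$. For $\beta>1$ it is attained at $x=1/(\beta-1)$ and equals $\beta\log\{\beta/(\beta-1)\}-1$. Thus \eqref{region} is equivalent to
\begin{equation}\label{line}
\max\{1+h,\,s(h)\}\le A_1+\beta h\quad\text{for all }h>0 .
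\end{equation}
If \eqref{line} holds, then $\Psi_k\le A_1rm+\beta H\le A_1\DF+A_2\IF$ for every $k$, and Theorem~\ref{th:main}(i) applies. Conversely, fix $h>0$ and take orthogonal designs with $r=1$, $J\to\infty$, $p/J\to\infty$ and $H/m\to h$. Then \eqref{regime} holds and $\DF/m\to1$. Theorem~\ref{th:main} gives $R(X)/m\to\max\{1+h,s(h)\}$, so \eqref{line} is necessary. \qed

\section{Proof of Theorem \ref{th:sel}}

The part of $Y$ orthogonal to the design is independent noise and acts only as randomization, so we may take $X=I_p$. If $H/(rm)$ tends to $0$ or $\infty$, then $\Psi_{\sel}\sim\Psi_0$ and Theorem~\ref{th:main}(ii) gives the bound. Suppose then that $H/(rm)\to h\in(0,\infty)$. By \eqref{regime}, $J=o(m)$ and $p/J\to\infty$.

Note that $g(1)=1-\log2$. Apply Lemma~\ref{lem:hide}(a) with $k=r$, $t=1$ and any $u>0$ such that $1+u<s\{h+g(1)\}$. Take $Z$ to be the first $r$ columns of $I_p$ and $\tilde X$ the remaining columns. The signal $\Theta$ then lies in $S(J,r)$. Put $\Pi_0=ZZ^T$.

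Given $Y=\sqrt\gamma\,\Theta+E$, the linear estimator $\sqrt\gamma\,\Pi_0Y/(1+\gamma)$ of $\Theta$ has risk $rm\{u+1/(1+\gamma)\}$. This integrates over $0\le\gamma\le1$ to $rm(u+\log2)$. By Lemma~\ref{lem:hide}(a) and (F2), its nonnegative excess over $\mmse(\gamma)$ integrates to $o(H)$. We can therefore choose a sequence $\gamma\to1$ along which the excess is $o(H)$. The excess equals the mean squared distance between the linear estimator and the posterior mean.

Now use the law of $B^*=\sqrt\gamma\,\Theta$ as the prior, and let $\bar B$ be the posterior mean of $B^*$. We have shown that
\begin{equation}\label{half}
\EE\|\bar B-B^*\|_F^2=rm(u+\tfrac12)+o(H),\qquad \EE\|\bar B-\tfrac12\Pi_0Y\|_F^2=o(H).
\end{equation}

Let $\Pi_{\cJ}$ be the coordinate projection onto the selected set, and let $M=\Pi_{\cJ}YY^T\Pi_{\cJ}$. A solution of \eqref{refit} is a truncated singular value decomposition of $\Pi_{\cJ}Y$. That is, $\hat B=Q\Pi_{\cJ}Y$ for a projection $Q\preceq\Pi_{\cJ}$ that commutes with $M$. The coordinate projections $\Pi_0$ and $\Pi_{\cJ}$ commute, and $QM\succeq0$. Hence
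\[
\langle\hat B,\Pi_0Y\rangle=\tr(QM\Pi_0)\le\tr(QM)=\|\hat B\|_F^2 .
\]
However the model was selected, it follows that
\[
\|\hat B-\tfrac12\Pi_0Y\|_F^2\ge\tfrac14\|\Pi_0Y\|_F^2 .
\]
The right-hand side has expectation $(1+\gamma)rm/4$. By \eqref{half} and the triangle inequality in $L^2$, we get $\EE\|\hat B-\bar B\|_F^2\ge rm/2-o(H)$. Therefore
\[
\EE\|\hat B-B^*\|_F^2=\EE\|\hat B-\bar B\|_F^2+\EE\|\bar B-B^*\|_F^2\ge rm(1+u)-o(H).
\]
Letting $1+u\uparrow s\{h+g(1)\}$ proves the lower bound.

It remains to compare $\Psi_{\sel}$ with $\Psi$. Write $h=H/(rm)$ and $\vartheta=k/r$. For $\vartheta>0$, concavity gives
\[
\frac{\Psi_k}{rm}=(1-\vartheta)\,s\{g(1)\}+\vartheta\,s(h/\vartheta)\le s\{h+(1-\vartheta)g(1)\}<s\{h+g(1)\}.
\]
The expression for $\Psi_k/(rm)$ extends continuously to $\vartheta=0$, where it equals $1+h=\Psi_0/(rm)$. This too is smaller than $s\{h+g(1)\}$, because $s'>1$. If $\DF\asymp\IF$, then $(h,\vartheta)$ stays in a compact subset of $(0,\infty)\times[0,1]$, so the gap is uniform. \qed

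\end{document}
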